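# Buckets Wrap Around: Parallel Shortest Paths in Time Close to the Tree Height

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the parallel single-source shortest-path (SSSP) problem on arbitrary simple directed graphs with $n$ nodes and $m$ edges whose weights are independent and uniform in $[0,1]$. Let $H$ be the height of the shortest-path tree and $\mathcal L$ the largest finite distance. For every fixed $\varepsilon>0$ we give a CRCW PRAM algorithm with average-case time $T=O(\log^3 n\cdot \mathbf E[H\cdot\min\{H^\varepsilon,1+\mathcal L\}])$ and average-case work $O(n+m+T)$. Up to polylogarithmic factors, its running time never exceeds the bound of Meyer (2002), and it can be polynomially smaller. If $\mathbf E[\mathcal L]=O(\log n)$, the time on graphs with power-law in-degrees of exponent $\beta>2$ drops from $\tilde O(n^{1/\beta})$ to $\tilde O(n^{1/(\beta+1)})$, and on Chung–Lu random graphs it becomes polylogarithmic. For worst-case, polynomially bounded, nonnegative integer weights we obtain $\tilde O(H)$ time with $\tilde O(n+m)$ work.

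## 1 Introduction

Given a directed graph $G=(V,E)$ with $n$ nodes, $m$ edges, nonnegative edge weights $c$ and a source $s$, the *single-source shortest-path problem* (SSSP) asks for the weight $\mathrm{dist}(v)=\mathrm{dist}(s,v)$ of a lightest path to every node $v$. Our graphs have no loops or parallel edges, and $d_v$ is the in-degree of $v$. We write $\mathcal L$ for the largest finite distance from $s$. The *height* $H$ is the least number such that every reachable node has a shortest path of at most $H$ edges.

By *random edge weights* we mean independent weights that are uniform in $[0,1]$. The graph itself is arbitrary unless stated otherwise.

Our machine is a randomized CRCW PRAM with unit-cost arithmetic and rounding on weights. We measure *time* and *work* (the total number of operations). All our algorithms return exact distances, and only their cost is random. The notation $\tilde O$ hides factors polylogarithmic in $n$.

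### 1.1 Previous Work.

Sequentially, SSSP with random edge weights takes linear average-case time on every directed graph [10, 15].

In parallel, polynomially bounded nonnegative integer weights can be handled with $\tilde O(m)$ work in $n^{1/2+o(1)}$ time, as shown by Cao and Fineman [4] and Rozhoň et al. [19]. Denser graphs admit faster solutions [1]. Hoppenworth et al. [12] reach time $(n^\omega/m)^{1/(2\omega-2)}n^{o(1)}$, where $\omega$ is the matrix multiplication exponent; for sparse graphs this is still $n^{1/2+o(1)}$. Trade-offs for real weights appear in [11, 13]. None of these work bounds is linear.

The height is a natural benchmark, since any algorithm whose labels spread from $s$ by one edge per phase needs $\Omega(H)$ phases. Bellman–Ford attains this, but its work bound is $O(Hm)$. The $\rho$-stepping and $\Delta^*$-stepping algorithms of Dong et al. [9] have the same factor $H$ in their work bounds. For undirected graphs with exponential weights, Devroye et al. [7] bound the height in terms of diameter, maximum degree and related parameters. Bhamidi et al. [3] determine typical hop counts in the configuration model.

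Parallel algorithms with linear average-case work were given by Meyer and Sanders [17, 18]. Their time bound for arbitrary graphs grows with the maximum degree. The best linear-work bound we know for arbitrary graphs with random edge weights is that of Meyer's algorithm **PIS-SP** [16]. It takes

$$T_M=O\big(\log^2 n\cdot\min_i\{2^i\,\mathbf E[\mathcal L]+|V_i|\}\big),\qquad V_i=\{v:d_v\ge 2^i\},$$

time and $O(n+m+T_M)$ work on average. Meyer asks whether Web-like graphs permit polylogarithmic time with $O(n\log n+m)$ work.

### 1.2 New Result.

For random edge weights and fixed $\varepsilon>0$, our algorithm uses $O(n+m+T)$ work on average, where its average-case time $T$ satisfies both

$$T=O\big(\log^3 n\cdot\mathbf E[H\cdot\min\{H^\varepsilon,\,1+\mathcal L\}]\big)\tag{1}$$

and

$$T=O\big(\log^4 n\cdot\min_{d\ge1}\{1+d\,\mathbf E[\mathcal L]+\Psi(d)\log^2 n\}\big).\tag{2}$$

Here

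$$\Psi(d)=\min\Big\{\frac nd,\ \sum_{v:\,d_v>d}\min\Big\{1,\frac{d_v}{d^2}\Big\}\Big\}.$$

Bound (1) does not involve the degrees and nearly matches the speed of Bellman–Ford. Bound (2) has the form of $T_M$, with $\Psi(2^i)\le|V_i|$ in place of $|V_i|$: a node whose degree is just above $d$ now costs about $1/d$ instead of $1$. Our logarithmic factors are larger, but running **PIS-SP** alongside gives the minimum of all three bounds.

For $\mathbf E[\mathcal L]=O(\log n)$ the time guarantees compare as follows. In each row the new algorithm has linear average-case work.

| Graph class | Bound from [16] | New bound |
|---|---|---|
| all graphs | $\tilde O(n)$ | $\tilde O(n^{1/2})$ |
| $m=O(n)$ | $\tilde O(n^{1/2})$ | $\tilde O(n^{1/3})$ |
| power-law in-degrees, $\beta>2$ | $\tilde O(n^{1/\beta})$ | $\tilde O(n^{1/(\beta+1)})$ |
| Chung–Lu graphs with such degrees | $\tilde O(n^{1/\beta})$ | $O(\log^6 n)$ |

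The last row answers Meyer's question for this random model of Web-like graphs.

Our main subroutine does not need random weights. For arbitrary polynomially bounded nonnegative integer weights it gives $\tilde O(H)$ time with $\tilde O(n+m)$ work, or $T=O(Hn^\varepsilon)$ time with $O(n+m+T)$ work. We know of no earlier exact algorithm with near-linear work and $\tilde O(H)$ time.

The subroutine builds on known ideas. Its buckets descend from Dial [8]. Perturbing weights for searches with few hops, and boosting accuracy by potentials, are due to Klein and Subramanian [14]. Gradually shrinking the perturbation appears in [4, 5]. Repairing the triangle inequality in all distance ranges at once, at the price of multiplicative slack, is the smoothing idea of [19]. Our addition is to rebuild the potential from zero at each level of accuracy, so that the only hop bound needed concerns shortest paths from $s$ in the input graph.

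Section 2 collects basic tools. Section 3 presents the algorithm, its analysis and the applications. Section 4 lists open questions.

## 2 Preliminaries

We keep a label $\mathrm{tent}(v)$ for each node. *Relaxing* an edge $(u,v)$ lowers $\mathrm{tent}(v)$ to $\mathrm{tent}(u)$ plus the edge weight, if that is smaller. *Scanning* $u$ relaxes all edges out of $u$. We assume that $s$ has an outgoing edge, so $H\ge1$.

An initial breadth-first search removes the unreachable nodes with linear work. Its depth $D$ satisfies $D\le H$, and $\mathcal L\le D$ if the weights lie in $[0,1]$.

### 2.1 Buckets and Phases.

A *phase* performs a batch of relaxations, using the labels held at its start, and moves a batch of items between buckets. We use the implementation by semi-sorting and growing arrays from [16, Section 3.1] and [18]. A phase that handles $k$ nodes and edges takes $O(\log n)$ expected time and $O(k+\log n)$ expected amortized work. These expectations concern only the algorithm's coins. It therefore suffices to count phases and the *load*, that is, the sum of the batch sizes $k$.

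### 2.2 Potentials.

A function $p:V\to\mathbb R$ is *feasible* for weights $w$ if $p(v)\le p(u)+w(u,v)$ on every edge. If $p$ is feasible for $c$ and $p(s)=0$, then $p\le\mathrm{dist}$. Adding $p(u)-p(v)$ to each edge $(u,v)$ changes the weight of every path from $a$ to $b$ by $p(a)-p(b)$. We write $c+\lambda$ for the weights obtained by adding $\lambda$ to every edge.

### 2.3 Trees under Random Weights.

With random edge weights, ties have probability zero, and we ignore them. For $0\le j\le\lfloor\mathcal L\rfloor$, let $H_j$ be the largest number of nodes on a directed path of the shortest-path tree whose distances all lie in $[j,j+1)$. Each $H_j$ is at least one. The sum $S=\sum_jH_j$ satisfies

$$H<S\le\min\{n,\,(H+1)(\mathcal L+1)\}.\tag{3}$$

Fix a tree rooted at $s$ together with its weights, and let $x_v\le r$ be its path weights. It is the shortest-path tree of the ball of radius $r$ exactly if every other edge $(u,v)$ between its nodes has $c(u,v)>x_v-x_u$, and every edge $(u,v)$ leaving it has $c(u,v)>r-x_u$. Each condition involves one edge. Hence, *given the tree of a ball and its weights, the other weights are independent, and each is conditioned only on exceeding a threshold.* The same holds for balls grown backwards from a node.

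## 3 Parallel Height-Sensitive Buckets

Our algorithm is called **PHS-SP** (for **P**arallel **H**eight-**S**ensitive). It runs two procedures side by side. One repeatedly sharpens estimates of all distances (Sections 3.1 and 3.2). The other settles nodes in order of distance (Section 3.3).

### 3.1 Wrapped Buckets.

The routine $\mathrm{Sweep}(w,g,\lambda,N)$ receives edge weights $w$, initial labels $g:V\to\mathbb R$, a width $\lambda>0$ and an integer $N\ge1$. It stores each node $v$ in bucket $\lfloor\mathrm{tent}(v)/\lambda\rfloor\bmod N$. One bucket may thus hold nodes with very different labels.

In phase $t=0,\dots,2N-1$ the routine empties bucket $t\bmod N$ and scans its nodes. A node whose label drops is placed in the bucket of its new label. If some node is about to be scanned a fourth time, the routine and its callers *give up*. Including initialization, a sweep needs $O(N)$ phases and load $O(n+m)$ on every input.

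The intended output is

$$g^*(v)=\min\{g(u)+w(P): u\in V,\ P\text{ a possibly empty path from }u\text{ to }v\}.$$

**Lemma 1** *Suppose that $w\ge\lambda$ and that, for every $v$, we have $g(v)-g^*(v)\le N\lambda$ and the minimum is attained by a path with $w(P)\le N\lambda$. Then the sweep does not give up and returns $g^*$.*

**Proof:** Labels stay between $g^*$ and $g$. If $v$ is scanned in phase $t$, then $t-\lfloor\mathrm{tent}(v)/\lambda\rfloor$ is a multiple of $N$. This quantity strictly increases between scans of $v$, and by less than $3N$ in total. So $v$ is scanned at most three times.

Let $\langle v_0,\dots,v_k=v\rangle$ be a minimizing path of weight at most $N\lambda$. Its prefixes are minimizing too. The integers $b_i=\lfloor g^*(v_i)/\lambda\rfloor$ therefore strictly increase, and $b_k-b_0\le N$. Put $t_i=(b_0\bmod N)+b_i-b_0\le2N-1$.

The node $v_0$ has its final label from the start. If $v_i$ has its final label when phase $t_i$ begins, it is scanned with that label in phase $t_i$ at the latest, since $t_i\equiv b_i\pmod N$. Then $v_{i+1}$ has its final label before phase $t_{i+1}$. The claim follows by induction. $\square$

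### 3.2 Refining Distance Estimates.

The procedure Refine in Figure 1 takes an integer guess $h$ for the height, a guess $R$ for $\mathcal L$, an integer base $B\ge2$ and a number $\ell$ of stages. Each stage divides the error of an estimate $f$ by $B$. The estimate need not be feasible, so a stage first uses it to steer a potential $p$ towards the distances.

```
Refine(h, R, B, ℓ)
  f := 0
  for k := 0 to ℓ−1 do                        /* stage k */
    δ := R/B^k;  λ := δ/((k+1)Bh);  N := 2(k+1)B²h
    p := 0
    for i := 1 to k do
      w(u,v) := c(u,v) + iλ + p(u) − p(v)  for all edges
      p := p + Sweep(w, (1−1/B)(f−p), λ, N)
    w(u,v) := c(u,v) + (k+1)λ + p(u) − p(v)  for all edges
    g(s) := −p(s);  g(v) := 4δ  for v ≠ s
    f := p + Sweep(w, g, λ, N) − δ/B
  return f
```
**Figure 1.** The procedure Refine. Note that $N\lambda=2B\delta$.

**Lemma 2** *Let $R\ge\mathcal L$, and suppose $\mathrm{dist}-\delta\le f\le\mathrm{dist}$ at the start of a stage. After $i$ iterations of the inner loop, $p$ is feasible for $c+i\lambda$, and $0\le\mathrm{dist}-p\le R/B^i+2\delta$.*

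**Proof:** This is clear for $i=0$. Consider iteration $i\ge1$, with $p$ as at its start. By induction $w\ge\lambda$. Put $z=\mathrm{dist}-p$ and $\theta=1-1/B$. The initial labels $g=\theta(f-p)$ satisfy $\theta z-\delta\le g\le\theta z$.

Every path $P$ from $u$ to $v$ has $w(P)\ge c(P)+p(u)-p(v)\ge z(v)-z(u)$. Splitting $w(P)$ into $\theta w(P)+w(P)/B$ gives

$$g(u)+w(P)\ \ge\ \theta z(v)-\delta+w(P)/B.$$

Since $g^*(v)\le g(v)\le\theta z(v)$, every minimizing path has $w(P)\le B\delta$. Moreover $\theta z-\delta\le g^*\le g\le\theta z$. By Lemma 1 the sweep returns $g^*$.

As $g^*$ is feasible for $w$, the new potential $p+g^*$ is feasible for $c+i\lambda$. Its gap $z-g^*$ lies between $z/B\ge0$ and $z/B+\delta\le R/B^i+2\delta$. $\square$

**Lemma 3** *Refine needs $O(\ell^3B^2h)$ phases and load $O(\ell^2(n+m))$. For arbitrary nonnegative weights with $H\le h$ and $\mathcal L\le R$, it returns $f$ with $\mathrm{dist}-R/B^\ell\le f\le\mathrm{dist}$.*

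**Proof:** There are $O(\ell^2)$ sweeps, each with $N\le2\ell B^2h$. This gives the cost.

We show that $\mathrm{dist}-\delta\le f\le\mathrm{dist}$ at the start of each stage. This holds for $k=0$. If it holds for stage $k$, then Lemma 2 gives $0\le\mathrm{dist}-p\le3\delta$ and $w\ge\lambda$ for the last sweep of that stage. Let $\mathrm{dist}'$ denote distances under $c+(k+1)\lambda$. Since $H\le h$,

$$\mathrm{dist}\le\mathrm{dist}'\le\mathrm{dist}+(k+1)\lambda h=\mathrm{dist}+\delta/B.$$

In the definition of $g^*(v)$, the best path from $s$ contributes $\mathrm{dist}'(v)-p(v)\in[0,4\delta)$. Paths from other nodes contribute at least $4\delta$. Hence $g^*=\mathrm{dist}'-p$. Both $g$ and $g^*$ take values in $[0,4\delta]$, and $4\delta\le N\lambda$, so Lemma 1 applies. The new estimate is $\mathrm{dist}'-\delta/B$, which lies between $\mathrm{dist}-\delta/B$ and $\mathrm{dist}$. $\square$

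### 3.3 Linear Work for Random Edge Weights.

**Trials.** With random weights, moderate accuracy identifies most of the tree. A *trial* with guess $h=B^j$ has four steps.

1. Compute $f=\mathrm{Refine}(h,h,B,4j)$, and put $\eta=h^{-3}$.
2. Call an edge $(u,v)$ with $v\ne s$ a *candidate* if $f(u)+c(u,v)-f(v)\le\eta$. The *junctions* are $s$ and the nodes with at least two incoming candidates. Give up if more than $2m/h$ candidates enter junctions.
3. Search for $h$ phases from all junctions, along the candidates that enter non-junctions. Record for each node $u$ the junction $J(u)$ from which it is reached and the weight $o(u)$ of that path. A junction has $J(u)=u$ and $o(u)=0$. Give up if a node is missed.
4. For each candidate $(u,v)$ entering a junction, create an edge $(J(u),v)$ of weight $o(u)+c(u,v)$. Run $h$ Bellman–Ford phases from $s$ on these edges. Set $\mathrm{tent}(u)=\mathrm{tent}(J(u))+o(u)$. *Accept* if these labels are finite and feasible for $c$.

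Let $F_h$ be the event that more than $m/h$ non-tree edges $(u,v)$ have *slack* $\mathrm{dist}(u)+c(u,v)-\mathrm{dist}(v)$ at most $2\eta$.

**Lemma 4** *For $j=O(1)$, a trial needs $O(B^2h)$ phases and load $O(n+m)$. Accepted labels are exact. The trial accepts if $h\ge H$ and $F_h$ does not occur. Moreover, $\mathbf P[F_h]\le2/h^2$.*

**Proof:** Step 3 visits each node at most once, and Step 4 relaxes at most $2m/h$ edges per phase. Together with Lemma 3 this gives the cost. Accepted labels are weights of walks from $s$, are feasible, and vanish at $s$. So they equal the distances.

Let $h\ge H\ge\mathcal L$. Lemma 3 gives $\mathrm{dist}-\eta\le f\le\mathrm{dist}$. Thus every tree edge is a candidate, and every candidate has slack at most $2\eta$. At least half of the candidates entering any junction are non-tree edges, so Step 2 succeeds outside $F_h$. Step 3 follows tree edges and reaches every node. The tree path to a junction becomes a path of at most $h$ new edges with the same weight. Hence the trial accepts.

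The last claim uses a standard argument of smoothed analysis (cf. [2]). Deleting a non-tree edge $e=(u,v)$ changes no distance. If its slack is at most $2\eta$, then $c(e)\in[y,y+2\eta]$, where $y=\mathrm{dist}_{G-e}(v)-\mathrm{dist}_{G-e}(u)$ does not depend on $c(e)$. The expected number of such edges is therefore at most $2\eta m$. Apply Markov's inequality. $\square$

**Pausing edges.** Linear work pays for only a constant number of trials, and $H$ is unknown. Our second procedure, Pause, needs no guess. Like $\Delta$-stepping [17], it starts with $\mathrm{tent}(s)=0$ and all other labels infinite, and processes buckets $[x,x+\Delta)$ in increasing order until all nodes are settled. We take $\Delta=1/\lceil\log_2n\rceil^2$, whatever the degrees.

The nodes in the current bucket are *active* and remain there until the bucket is finished. An edge $e$ is *light* if $\gamma_e=c(e)/\Delta<1$. Phases are numbered $t=1,2,\dots$ afresh for each bucket. A light edge is first relaxed in the first phase that starts with its tail active. After a relaxation in phase $t$, it pauses until phase

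$$t+1+\lfloor t\gamma_e\rfloor.$$

Pausing edges wait in a second bucket array, indexed by phase.

After phases $1,2,4,8,\dots$ we test whether some light edge $(u,v)$ with active tail has $\mathrm{tent}(u)+c(u,v)<\min\{\mathrm{tent}(v),x+\Delta\}$. If none does, the bucket is finished. We then scan and settle the active nodes and discard the pausing edges.

**Lemma 5** *Pause computes all distances in $O(S\log^2n)$ phases. For random edge weights its expected load is $O(n+m)$.*

**Proof:** Assume that all nodes with distance below $x$ have been scanned with exact labels. The range $[x,x+\Delta)$ lies in some interval $[j,j+1)$. Let $v_0,\dots,v_k$ be the part of a tree path from $s$ with distances in this range. Then $k<H_j$, and $v_0$ is exact from the start. The edges $e_i=(v_i,v_{i+1})$ are light, with $\sum_i\gamma_{e_i}<1$.

If the test finds no edge, exactness passes from each $v_i$ to $v_{i+1}$. This proves correctness. Conversely, the test finds no edge once all nodes with distance in the range are exact.

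Let $t_i$ be the number of phases after which $v_i$ is first exact, so $t_0=0$. The edge $e_i$ is relaxed in some phase after $t_i$ and no later than $1+t_i(1+\gamma_{e_i})$. Hence

$$t_k\le k\prod_i(1+\gamma_{e_i})\le3k.$$

So the bucket is finished within $6H_j$ phases. Each unit interval contains $1/\Delta$ buckets, which gives $O(S/\Delta)$ phases in total.

The final scans have load $O(n+m)$. Apart from these, a light edge $e$ is handled for one bucket only, and takes part in $O(\log n)$ tests. The phase numbers of its relaxations are at most $6n$ and grow by a factor of at least $1+\gamma_e$. So it is relaxed $O(\min\{n,(\log n)/\gamma_e\})$ times. The expected load per edge is

$$\Delta\int_0^1O\big(\log n+\min\{n,(\log n)/\gamma\}\big)\,d\gamma=O(\Delta\log^2n)=O(1).\qquad\square$$

**The combination.** Put $q=\lceil1/\varepsilon\rceil$ and $B=\lceil(D+1)^{1/(3q)}\rceil$. **PHS-SP** alternates phases of Pause with phases of the trials $h=B,B^2,\dots,B^{3q^2}$, taken in this order. It stops when Pause ends or a trial accepts.

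**Lemma 6** *For random edge weights and fixed $\varepsilon>0$,* **PHS-SP** *has expected load $O(n+m)$ and needs $O(\log^2n\cdot\mathbf E[\min\{H^{1+\varepsilon},S\}])$ phases on average.*

**Proof:** There are $O(1)$ trials, so the load bound follows from Lemmas 4 and 5. The number $Z$ of phases is always $O(S\log^2n)$.

If $H>B^{3q^2}\ge(D+1)^q$, then $1+\mathcal L\le H^\varepsilon$, and (3) gives $S=O(H^{1+\varepsilon})$.

Otherwise let $h\le BH$ be the first guess that is at least $H$. Outside $F_h$, Lemma 4 gives $Z=O(B^3H)=O(H^{1+\varepsilon})$, because $B^3\le8(D+1)^{1/q}$. On $F_h$ we still have $S\le(h+1)^2$. In all cases,

$$Z=O(\log^2n)\cdot\Big(\min\{H^{1+\varepsilon},S\}+\sum_h(h+1)^2\,\mathbf 1_{F_h}\Big).$$

The guesses do not depend on the weights. By Lemma 4, the sum over them has expectation $O(1)$. $\square$

### 3.4 Bounding the Height.

We now show that a path with many edges and little weight forces a large backward ball. Counting all paths would bring in the maximum degree. Instead we use a modification argument, a method familiar from first-passage percolation [20]: we stretch the weights of one path and count paths only inside the ball.

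**Lemma 7** *Fix a graph with at most $n$ nodes and random edge weights, a node $b$, a radius $0<r\le1$ and an integer $k\ge1$. Let $U$ be the set of nodes with distance at most $r$ to $b$, and let $\mathrm{vol}(U)$ be the sum of their in-degrees. Except with probability $n2^{-k}+\exp(-(k-1)/2)$, the following holds: if a simple path with $k$ edges and weight at most $r/4$ ends in $b$, then*

$$|U|>1/r\qquad\text{and}\qquad\mathrm{vol}(U)>|U|/(4r).$$

**Proof:** Let $A$ be the event $|U|\le1/r$. It is preserved when weights increase. Fix a simple $k$-edge path $P$ into $b$. Multiplying its $k$ weights by four maps $A\cap\{c(P)\le r/4\}$ injectively into $A\cap\{c(P)\le r\}$ and multiplies volume by $4^k$. Summing over $P$,

$$\mathbf P[A\text{ and some }P\text{ has }c(P)\le r/4]\le4^{-k}\,\mathbf E[Y\mathbf 1_A],$$

where $Y$ counts the paths $P$ with $c(P)\le r$. All these paths lie in $U$.

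Condition on a ball $U$ satisfying $A$, on its shortest-path tree towards $b$, and on the weights of this tree. By Section 2.3, the other edges inside $U$ have weight at most $r$ independently, each with probability at most $r$. A node has at most one outgoing tree edge. So, over its outgoing edges inside $U$, the probabilities of weight at most $r$ sum to at most $1+r|U|\le2$. Extending paths edge by edge shows that $Y$ has conditional expectation at most $n2^k$. The first conclusion thus fails with probability at most $n2^{-k}$.

For the second conclusion, grow $U$ by a backward Dijkstra search that reveals the weights of incoming edges one at a time. Let $X_i$ count the weights at most $r$ among the first $i$ revealed. Then $\exp(X_i-2ri)$ is a supermartingale. The search stops at $i=\mathrm{vol}(U)$ with $X_i\ge|U|-1$. By optional stopping and Markov's inequality, except with probability $\exp(-(k-1)/2)$,

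$$|U|<2r\,\mathrm{vol}(U)+(k+1)/2.$$

If the path exists, then $k+1\le|U|$, and the second conclusion follows. $\square$

**Lemma 8** *For random edge weights and every $d\ge1$,*

$$\mathbf E[S]=O\big((1+d\,\mathbf E[\mathcal L])\log n+\Psi(d)\log^3n\big).$$

**Proof:** Let $k=\Theta(\log n)$ with a sufficiently large constant. Consider nodes $a,b,z$ such that $a$ reaches $b$ by at most $k$ edges and $b$ reaches $z$. Let $G_{abz}$ be the subgraph induced by the nodes $u$ that $a$ reaches by at most $k$ edges and that satisfy $\mathrm{dist}(u,z)\ge\mathrm{dist}(b,z)$.

A backward Dijkstra search from $z$, stopped when it selects $b$, determines $G_{abz}$. It inspects only edges into nodes outside $G_{abz}$, so the weights inside are still independent and uniform. By a union bound, with probability at least $1-1/n$ the implication of Lemma 7 holds in every $G_{abz}$, with root $b$, for all radii $r=2^{-i}$, $0\le i\le\lceil\log_2n\rceil$. Since $S\le n$, the opposite event contributes at most one to $\mathbf E[S]$. Assume from now on that all these implications hold.

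For each $j$ choose a tree path $P_j$ attaining $H_j$. Cut it into *segments* of $k$ edges and a shorter remainder. A segment is *fast* if its weight is at most $1/(64d)$. The distance ranges of all segments have disjoint interiors in $[0,\mathcal L]$, so at most $64d\mathcal L$ segments are not fast. If $M$ segments are fast, then

$$S\le k\,(1+\mathcal L+64d\mathcal L+M).\tag{4}$$

Give the nodes *charges* of total $\Psi(d)$. According to which term defines $\Psi(d)$, either every node gets $1/d$, or every node with $d_v>d$ gets $\min\{1,d_v/d^2\}$.

*Each fast segment has a ball of charge at least one.* Let the segment run from $a$ to $b$ and have weight $x$, and let $z$ be the last node of its path $P_j$. The segment lies in $G_{abz}$. For the smallest radius $r_0$, the inequality $|U|>1/r_0$ is impossible. Hence $x>r_0/4>1/(8n)$, and one of our radii satisfies $4x\le r<8x\le1/(8d)$.

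Let $U$ be the backward ball of this radius around $b$ in $G_{abz}$. Lemma 7 gives $|U|>8d$ and $\sum_{v\in U}d_v>2d|U|$. The nodes of $U$ with $d_v>d$ thus have total in-degree above $d|U|>d^2$. With either choice of charges, $U$ has charge at least one.

*Each node lies in $O(k\log n)$ of these balls.* If $u\in U$, then $\mathrm{dist}(b)-r\le\mathrm{dist}(u)\le\mathrm{dist}(a)+k$. This leaves $O(k)$ possible values of $j$. Fix one, and list the fast segments of $P_j$ whose balls contain $u$, starting nearest to $z$.

Let the $i$-th of them have weight $x_i$ and last node $b_i$, and put $y_i=\mathrm{dist}(u,z)-\mathrm{dist}(b_i,z)$. Membership in the ball gives $0\le y_i\le8x_i\le1$. If another segment follows in the list, then

$$0\le y_{i+1}\le y_i-x_i\le\tfrac78y_i,$$

and in particular $y_i\ge x_i>1/(8n)$. So the list has length $O(\log n)$.

The two claims give $M=O(k\log n\cdot\Psi(d))$. Insert this in (4) and take expectations. $\square$

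A phase takes $O(\log n)$ expected time. Lemma 6, inequality (3) and Lemma 8 therefore yield our main result.

**Theorem 1** *Fix $\varepsilon>0$. On every simple directed graph with independent edge weights uniform in $[0,1]$,* **PHS-SP** *solves SSSP on a CRCW PRAM in average-case time $T=O(\log^3n\cdot\mathbf E[\min\{H^{1+\varepsilon},S\}])$ with average-case work $O(n+m+T)$. In particular,*

$$T=O\big(\log^3n\cdot\mathbf E[H\cdot\min\{H^\varepsilon,1+\mathcal L\}]\big)$$

*and*

$$T=O\big(\log^4n\cdot\min_{d\ge1}\{1+d\,\mathbf E[\mathcal L]+\Psi(d)\log^2n\}\big).$$

Since $\Psi(d)\le\min\{n/d,\,m/d^2\}$, choosing $d=(n/\mathbf E[\mathcal L])^{1/2}$ or $d=(m/\mathbf E[\mathcal L])^{1/3}$ gives

$$T=\tilde O\Big(1+\min\big\{(n\,\mathbf E[\mathcal L])^{1/2},\ (m\,\mathbf E[\mathcal L]^2)^{1/3}\big\}\Big).$$

Up to constants, Lemmas 4–6 need only independent weights in $[0,1]$ whose densities are bounded by a constant. Hence (1) and the work bound also hold in that setting, even if each edge has its own distribution.

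### 3.5 Conversion to Worst-Case Weights.

For integer weights, Refine alone reaches the exact distances.

**Theorem 2** *Let the weights be arbitrary integers in $[0,C]$, where $C\ge1$. Let $B\in\{2,\dots,n\}$ and $\ell=\lceil\log_B(nC)\rceil+1$. Without knowledge of $H$, SSSP can be solved in expected time $T=O(\ell^3B^3H\log n)$ with expected work $O(\ell^3(n+m)+T)$.*

**Proof:** For $h=1,B,B^2,\dots$ compute $f=\mathrm{Refine}(h,nC,B,\ell)$ and round its values up. Accept if the rounded labels vanish at $s$, are feasible for $c$, and $h$ steps of breadth-first search from $s$ along edges with zero slack reach every node. Accepted labels are exact.

Once $h\ge H$, Lemma 3 gives $\mathrm{dist}-1<f\le\mathrm{dist}$, and the test succeeds. This happens within $\ell$ guesses, the last of which is at most $BH$. Summing the costs from Lemma 3 finishes the proof. $\square$

Words of $O(\log(nC))$ bits suffice here. For $h\ge H$, all weights and labels in stage $k$ are multiples of $1/((k+1)hB^{2k+1})$ and have magnitude $O(nC)$. A run that violates this can be given up.

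For $C=n^{O(1)}$, the choice $B=2$ gives $O(H\log^4n)$ time and $\tilde O(n+m)$ work. For fixed $0<\varepsilon<1$, the choice $B=\lceil n^{\varepsilon/4}\rceil$ gives $O(Hn^\varepsilon)$ time, and the work is linear whenever $H\le n^{1-\varepsilon}$.

### 3.6 Gains on Power Law Graphs.

We return to random edge weights. Suppose that $O(nx^{1-\beta})$ nodes have in-degree at least $x$, for all $x\ge1$ and a constant $\beta>2$, and that $\mathbf E[\mathcal L]=O(\log n)$. For such graphs, [16] obtains $O(n^{1/\beta}\log^3n)$ time.

Summing over dyadic degree ranges gives $\sum_{d_v>d}d_v=O(nd^{2-\beta})$, so $\Psi(d)=O(nd^{-\beta})$. With $d=n^{1/(\beta+1)}$, Theorem 1 gives linear average-case work and

$$T=O(n^{1/(\beta+1)}\log^6n).$$

For the Web value $\beta=2.1$, the exponent falls from about $0.476$ to about $0.323$.

No general bound on the height can give a smaller exponent. As in the ladder graphs of [7], take $g=\lfloor n^{1/(\beta+1)}\rfloor$ layers of $g$ nodes, with all edges from each layer to the next. Add edges from $s$ to the first layer and to all nodes outside the layers. The degree condition holds because $g^2\le ng^{1-\beta}$. The path that always takes the lightest edge to the next layer has expected weight below one, and every node is within one edge of it. So $\mathbf E[\mathcal L]\le2$, while $H=g$.

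Random graphs behave much better. In the directed version of the Chung–Lu model [6], each edge $(u,v)$, $u\ne v$, is present independently with probability $\pi_{uv}=\min\{1,a_ub_v\}$. We allow arbitrary parameters $a_u\in[1,n]$ and $b_v>0$, which includes power laws of every exponent.

**Theorem 3** *On such random graphs with random edge weights,* **PHS-SP** *needs $T=O((1+\mathbf E[\mathcal L])\log^5n)$ time and $O(n+\mathbf E[m]+T)$ work on average.*

**Proof:** We adapt the halving argument for the height of random recursive trees. Give missing edges infinite weight. The weight of $(u,v)$ then has density $\pi_{uv}$ on $[0,1]$ and exceeds $y\in[0,1]$ with probability $1-\pi_{uv}y$.

Condition on the set of reachable nodes and their distances $x_v$. Any choice of parents $u$ with $0<x_v-x_u<1$ forms a tree, and the map from its weights to the distances has Jacobian of absolute value one. As in Section 2.3, the joint density is a product over edges. Making $u$ the parent of $v$ replaces the factor $1-\pi_{uv}(x_v-x_u)$ by $\pi_{uv}$. So the parents are conditionally independent, and $v$ picks $u$ with probability proportional to

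$$\frac{\pi_{uv}}{1-\pi_{uv}(x_v-x_u)}.\tag{5}$$

Divide the nodes into $O(\log n)$ classes by the value of $\lfloor\log_2a_u\rfloor$. Follow parents from a fixed node while the distances stay in its interval $I=[i/2,(i+1)/2)$. Inside $I$, the value (5) lies in $[\pi_{uv},2\pi_{uv}]$, so it varies by a factor of at most four within a class.

For each class, keep a counter equal to one plus the number of its nodes with distance in $I$ and below that of the current node. Counters never increase. Given that the next parent lies in $I$ and in a particular class, it belongs to the half (rounded up) of these nodes nearest to $s$ with probability at least $1/5$. In that case the counter of the class at least halves.

Thus each step, whatever the past, leaves $I$ or halves a counter with probability at least $1/5$. Only $O(\log^2n)$ halvings are possible. By a Chernoff bound, the walk stays in $I$ for $O(\log^2n)$ steps with probability at least $1-n^{-2}$.

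A union bound over the starting nodes, together with $S\le n$, gives $\mathbf E[S]=O((1+\mathbf E[\mathcal L])\log^2n)$. Now average Theorem 1 over the graph. $\square$

The proof also covers the symmetric model, in which opposite edges appear together and receive independent weights. Of two such edges, only the one leaving the node nearer to $s$ is constrained.

## 4 Conclusions

For random edge weights, linear work is compatible with a running time close to the height of the shortest-path tree, regardless of the node degrees. For polynomially bounded nonnegative integer weights, the same holds in the worst case with near-linear work.

We do not know whether the factor $\min\{H^\varepsilon,1+\mathcal L\}$ in (1) can be removed while keeping the work linear. Our bounds also gain little on very tall trees, where the algorithms of [4, 12, 19] are faster at the cost of superlinear work. We leave open whether linear average-case work and $n^{1-\Omega(1)}$ time are possible on all graphs.
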